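# Last-Iterate Performance of Q-learning with Linear Function Approximation: Finite-Time Bounds without Feature Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Q-learning with linear function approximation and a constant step size, run on one Markovian trajectory without projection. Chen, Zhang, Doan, Maguluri and Clarke bounded the error of its last iterate in terms of a drift constant $\alpha$. This constant is at most the smallest eigenvalue of the feature covariance, so their bound is vacuous for ill-conditioned or high-dimensional features. We remove $\alpha$ from the theorem. Under the scale-free form of their condition on the sampling policy, with margin $\kappa$, the mean-square error of the Q-function at iteration $k$ is

$$O\!\left(\frac{\log^2 k}{\kappa^{3/2}}\left(\frac{\|\theta_0-\theta^*\|^2}{\epsilon k}+\epsilon\tau\sigma^2\right)\right).$$

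Here $\epsilon$ is the step size, $\tau$ is the mixing time, $\sigma$ bounds the temporal difference at the solution, and the hidden constant is universal. For fixed $\kappa$, the resulting $\sqrt{\tau/k}$ rate is minimax optimal up to the logarithm. We also show that the exponent $3/2$ cannot be lowered for the last iterate, although the averaged iterate achieves exponent $1$. The proof couples the algorithm with time shifts of itself.

## 1 Introduction

In reinforcement learning (RL), an agent learns to control a Markov decision process (MDP) from observed transitions. Q-learning [23] does this by estimating the optimal state-action value function from data generated by a sampling policy. In large problems the estimate is taken from the span of $d$ features, and the algorithm may then diverge [2]. Melo, Meyn and Ribeiro [17] gave a condition on the sampling policy under which it converges.

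Chen et al. [8, 9] obtained a finite-time bound under a quantitative condition of this type, with drift constant $\alpha$. Their theorem treats Markovian data, needs no projection, and concerns the last iterate. However, its transient term needs at least order $\tau/\alpha^2$ iterations to halve, and its limiting term is proportional to $1/\alpha$. For normalized features $\alpha\le 1/d$, and two nearly collinear features make $\alpha$ arbitrarily small. Later bounds for this update also rely on a contraction rate. That rate is an eigenvalue in the projected and implicit variants of [12], and a joint spectral radius in [14].

The bounds we know of that avoid feature conditioning in this setting concern averages over time. For temporal-difference (TD) learning they appear in [4] with a projection, in [15] without one, and in [13] for independent samples; see also [18] for step sizes that do not depend on the features. For Q-learning, time-averaged bounds with a projection appear in [7, 24]. An average does not control the iterate that the algorithm holds at a prescribed time.

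For stochastic gradient descent, the passage from averages to the last iterate is well studied [19, 22, 1], but it uses a convex objective, which Q-learning lacks. Last-iterate bounds for nonexpansive stochastic approximation (SA) [5] (see also [20]) measure the fixed-point residual. Converting the residual into a Q-function error costs either a conditioning factor or a square root.

We make three contributions. First, we prove a last-iterate bound, free of eigenvalues and dimension, for a class of nonlinear SA algorithms with Markovian noise. Second, we apply it to the unmodified algorithm of [8]. The result holds under weaker hypotheses, remains informative as $\alpha\to0$, and retains the geometric bound of [8], up to constants, when $\alpha>0$. Third, we prove lower bounds for the rate and for the dependence on the margin. We know of no earlier last-iterate bound of this kind for Q-learning.

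Several ingredients are classical. We use the Poisson equation to handle Markovian noise [3, 10, 15], and we compare trajectories driven by the same chain, as in [11]. Comparing a trajectory with its own time shift is standard for deterministic contraction semigroups [6]. The main new step is a stochastic version of that comparison (Lemma B.3), which we sum over dyadic scales.

## 2 MDP and Q-learning

Consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$, reward function $\mathcal R$ and discount factor $\gamma\in(0,1)$. A fixed policy $\pi$ generates the transitions $X_k=(S_k,A_k,S_{k+1})$, whose stationary law is $\mu$. The features satisfy $\|\phi(s,a)\|\le1$, where $\|\cdot\|$ is the Euclidean norm, and $\tilde Q_\theta(s,a)=\phi(s,a)^\top\theta$.

For $x=(s,a,s')$, the temporal difference is

$$D(x,\theta)=\mathcal R(s,a)+\gamma\max_{a'}\phi(s',a')^\top\theta-\phi(s,a)^\top\theta .$$

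Q-learning with step size $\epsilon$ is the recursion

$$\theta_{k+1}=\theta_k+\epsilon\,\phi(S_k,A_k)\,D(X_k,\theta_k). \tag{1}$$

Its target is a zero $\theta^*$ of $\bar F(\theta)=\mathbb E_\mu[\phi(s,a)D(x,\theta)]$. Let $\Sigma=\mathbb E_\mu[\phi\phi^\top]$ and $\|z\|_\Sigma^2=z^\top\Sigma z$. Then

$$\|\theta-\theta^*\|_\Sigma^2=\mathbb E_\mu\big[(\tilde Q_\theta(s,a)-\tilde Q_{\theta^*}(s,a))^2\big]$$

is the error of the Q-function. We use this error because the parameter error has no rate that is uniform over features: a coordinate whose feature is tiny barely moves.

Theorem 3.2 of [8] assumes that $\theta^*$ exists and that

$$\gamma^2\mathbb E_\mu\big[\max_{a'}(\phi(s,a')^\top z)^2\big]\le\|z\|_\Sigma^2-\alpha\|z\|^2\qquad\forall z\in\mathbb R^d. \tag{2}$$

Let $\tau_\epsilon$ be its accuracy-dependent mixing time, $r_{\max}=\max|\mathcal R|$, and $L=1+\gamma+r_{\max}$. For $\epsilon\tau_\epsilon\le\alpha/(228L^2)$ and $k\ge\tau_\epsilon$, that theorem gives

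$$\mathbb E\|\theta_k-\theta^*\|^2\le\beta_1(1-\alpha\epsilon/2)^{k-\tau_\epsilon}+2\beta_2\,\epsilon\tau_\epsilon/\alpha, \tag{3}$$

where $\beta_1=(\|\theta_0\|+\|\theta_0-\theta^*\|+1)^2$ and $\beta_2=114L^2(\|\theta^*\|+1)^2$.

## 3 Main Results

Section 3.1 treats a class of nonlinear SA algorithms, Section 3.2 applies the result to Q-learning, and Section 3.3 gives lower bounds. All proofs are in the appendices. The letters $c,C$ denote positive universal constants, and $a\lesssim b$ means $a\le Cb$.

### 3.1 Last-iterate analysis of nonlinear stochastic approximation

Let $\{X_k\}$ be a Markov chain on a finite set $\mathcal X$, with transition matrix $P$ and arbitrary initial law. Starting from a deterministic $\theta_0$, consider

$$\theta_{k+1}=\theta_k+\epsilon\,\phi(X_k)D(X_k,\theta_k),\qquad D(x,\theta)=\psi(x,\theta)-\phi(x)^\top\theta, \tag{4}$$

where the target $\psi$ may be nonlinear in $\theta$. Define $\Sigma$ and $\bar F$ as in Section 2.

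**Assumption 3.1.** The chain is irreducible and aperiodic, with stationary law $\mu$.

**Assumption 3.2.** For each $x$, we have $\|\phi(x)\|\le1$, and there is a seminorm $m(x,\cdot)\le\|\cdot\|$ such that $|\psi(x,\theta)-\psi(x,\theta')|\le m(x,\theta-\theta')$ for all $\theta,\theta'$.

**Assumption 3.3.** There is $\kappa\in(0,1]$ such that $\mathbb E_\mu[m(X,z)^2]\le(1-\kappa)\|z\|_\Sigma^2$ for all $z$.

**Remark 3.1.** The matrix $\Sigma$ may be singular, so these assumptions give no contraction rate in parameter space. The target $\psi$ need not be differentiable.

**Definition 3.1.** The mixing time is $\tau=\min\{t\ge1:\max_x d_{TV}(P^t(x,\cdot),\mu)\le1/4\}$. All upper bounds below remain valid if $\tau$ is replaced by a larger integer.

The next lemma handles the Markovian noise. The operators $P$ and $\mu$ act on the first argument of a function, with $\mu f(z)=\mathbb E_\mu[f(X,z)]$.

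**Lemma 3.1.** *Suppose Assumption 3.1 holds. Let $\sigma\ge0$, and let $f,w:\mathcal X\times\mathbb R^d\to\mathbb R$ vanish at $z=0$, with $w\ge0$. Write $\Delta=\|z'-z\|$, and suppose that for $g\in\{f,w\}$ and all $x,z,z'$,*

$$|g(x,z')-g(x,z)|\le3\Delta\big(\sqrt{w(x,z)}+\sigma+\Delta\big). \tag{5}$$

*Then for each $\eta\in(0,1]$ there is a function $h$ with $|h(x,z)|\le32\tau\|z\|(\|z\|+\sigma)$ such that, for all $x,z,z'$,*

$$f(x,z)+Ph(x,z')-h(x,z)\le\mu f(z)+\eta\,\mu w(z)+\frac{288\tau^2\Delta^2}{\eta}+32\tau\sigma\Delta. \tag{6}$$

The proof is in Appendix A. We can now state the general bound.

**Theorem 3.1.** *Suppose Assumptions 3.1–3.3 hold and $0<\epsilon\tau\le\kappa/200$. Let $y\in\mathbb R^d$ and $\sigma,\beta\ge0$ satisfy*

$$|D(x,y)|\le\sigma\quad\forall x,\qquad\qquad|z^\top\bar F(y)|\le\beta\|z\|_\Sigma\quad\forall z.$$

*Then for every $k\ge1$, the iterates of (4) satisfy*

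$$\mathbb E\|\theta_k-y\|_\Sigma^2\le\frac{C\log^2(2+k/\tau)}{\kappa^{3/2}}\left(\frac{\|\theta_0-y\|^2}{\epsilon k}+\epsilon\tau\sigma^2+\frac{\beta^2}{\kappa}\right). \tag{7}$$

The proof is in Appendix B. The three terms come from the initial error, the noise, and the failure of $y$ to solve $\bar F(y)=0$.

### 3.2 Last-iterate analysis of Q-learning with linear function approximation

Recursion (1) has the form (4). Let $\tau$ be the mixing time of the transitions $\{X_k\}$, which exceeds that of $\{S_k\}$ by at most one. Put $\sigma(y)=\max_x|D(x,y)|$, so that $\sigma(y)\le r_{\max}+2\|y\|$.

**Theorem 3.2.** *Consider the iterates of (1). Suppose that:*

*(a) the chain $\{S_k\}$ induced by $\pi$ is irreducible and aperiodic;*

*(b) for some $\kappa\in(0,1]$,*

$$\gamma^2\mathbb E_\mu\big[\max_{a'}(\phi(s,a')^\top z)^2\big]\le(1-\kappa)\|z\|_\Sigma^2\qquad\forall z\in\mathbb R^d; \tag{8}$$

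*(c) $0<\epsilon\tau\le\kappa/200$.*

*Then $\bar F$ has a zero $\theta^*$, unique modulo $\ker\Sigma$, and the following hold.*

*(i) For every $k\ge1$ and every $y\in\mathbb R^d$,*

$$\mathbb E\|\theta_k-\theta^*\|_\Sigma^2\le\frac{C\log^2(2+k/\tau)}{\kappa^{3/2}}\left(\frac{\|\theta_0-y\|^2}{\epsilon k}+\epsilon\tau\,\sigma(y)^2+\frac{\|y-\theta^*\|_\Sigma^2}{\kappa}\right). \tag{9}$$

*(ii) Suppose that (2) also holds with $\alpha>0$, and let $\sigma=\sigma(\theta^*)$. Then for every $k\ge0$,*

$$\mathbb E\|\theta_k-\theta^*\|^2\lesssim(1-\alpha\epsilon/6)^k\|\theta_0-\theta^*\|^2+\epsilon\tau\sigma^2/\alpha, \tag{10}$$

*and for every $k\ge1/(\alpha\epsilon)$,*

$$\mathbb E\|\theta_k-\theta^*\|_\Sigma^2\lesssim\frac{\log^2\!\big(1/(\alpha\epsilon\tau)\big)}{\kappa^{3/2}}\Big(\alpha(1-\alpha\epsilon/6)^k\|\theta_0-\theta^*\|^2+\epsilon\tau\sigma^2\Big). \tag{11}$$

The proof is in Appendix C.

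**Remark 3.2.** Condition (2) implies (8) with $\kappa=\alpha$, because $\|z\|_\Sigma\le\|z\|$. The best margin is $\kappa=1-\gamma^2/\delta(\pi)$, where $\delta(\pi)$ is the ratio defined in [8, Eq. (14)]. It depends on the features only through their span. For example, if $\pi(a|s)\ge\pi_{\min}>\gamma^2$, then $\kappa=1-\gamma^2/\pi_{\min}$ works for every choice of features, while $\alpha$ can be arbitrarily small. With a single action the algorithm is TD(0), and $\kappa=1-\gamma^2$.

Part (i) is the main result. Taking $y=\theta^*$ gives the bound in the abstract. The freedom to choose $y$ matters because ill-conditioning can make $\|\theta^*\|$ large; it is enough that some vector of moderate norm approximates $\tilde Q_{\theta^*}$. Part (ii) recovers (3) up to constants. It also replaces the factor $1/\alpha$ in the limiting error by $\kappa^{-3/2}$ times a squared logarithm when the error is measured on the Q-function.

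### 3.3 Discussion and lower bounds

Suppose $\|\theta_0-\theta^*\|\le R$ and $\sigma(\theta^*)\le\sigma$, where $R,\sigma>0$. For a horizon $k\ge\tau\,(200R/(\kappa\sigma))^2$, the step size $\epsilon=R/(\sigma\sqrt{\tau k})$ is admissible, and (9) gives

$$\mathbb E\|\theta_k-\theta^*\|_\Sigma^2\lesssim\frac{\log^2(2+k/\tau)}{\kappa^{3/2}}\;\sigma R\sqrt{\frac\tau k}. \tag{12}$$

For fixed $\kappa\le 3/4$, no method improves this dimension-free rate by more than the logarithmic factor.

**Proposition 3.1.** *Let $R,\sigma>0$, let $\tau\ge3$ be an integer, and let $k\ge\tau\max\{R^2/\sigma^2,\sigma^2/R^2\}$. For every estimator $\hat\theta$ based on $k$ consecutive transitions, there is an instance satisfying (a) and (8) with $\kappa=3/4$, mixing time at most $\tau$, $\|\theta^*\|\le R$ and $\sigma(\theta^*)\le\sigma$, on which*

$$\mathbb E\|\hat\theta-\theta^*\|_\Sigma^2\ge c\,\sigma R\sqrt{\tau/k}.$$

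We next consider the dependence on $\kappa$. By (15) in Appendix B and convexity, the average of $\theta_0,\dots,\theta_{k-1}$ has error at most $C\kappa^{-1}(R^2/(\epsilon k)+\epsilon\tau\sigma^2)$ for $k\ge\tau$. The last iterate can be worse by a factor of order $\kappa^{-1/2}$.

**Proposition 3.2.** *For every $0<\kappa\le1/484$, there are an instance with zero rewards satisfying (a) and (8), and an initial point $\theta_0\ne\theta^*=0$, with the following property. For every $k\ge C\kappa^{-6}$, some step size satisfying (c) gives*

$$\mathbb E\|\theta_k-\theta^*\|_\Sigma^2\ge\frac{c}{\kappa^{3/2}}\cdot\frac{\|\theta_0-\theta^*\|^2}{\epsilon k}.$$

Here $\sigma(\theta^*)=0$, and $k$ may be polynomial in $1/\kappa$. Hence no smaller power of $1/\kappa$ can replace $\kappa^{-3/2}$ in (9). Both propositions are proved in Appendix D.

## 4 Conclusion

Under the scale-free stability condition (8), the last iterate of Q-learning has a Q-function error bound that involves neither the dimension nor the conditioning of the features. No averaging, projection or discarding of samples is needed. The rate is minimax optimal up to a squared logarithm for a fixed margin, and the power of the margin in the initial-error term is exact. We have not determined whether the logarithms are necessary, or whether the noise term also needs the factor $\kappa^{-3/2}$.

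## A Proof of Lemma 3.1

Any two rows of $P^\tau$ are within total variation distance $1/2$. The maximal distance between rows of $P^t$ is submultiplicative in $t$ [16, Chapter 4]. Therefore

$$\|P^t(x,\cdot)-\mu\|_1\le p_t:=2\cdot2^{-\lfloor t/\tau\rfloor}. \tag{13}$$

Let $Z=\sum_{t\ge0}\sqrt{p_t}=\sqrt2\,\tau/(1-2^{-1/2})$ and $\omega_t=\sqrt{p_t}/Z$. Define the Markov kernel $\mathcal K=\frac12(\sum_t\omega_tP^t+\mu)$. For any function $g$ on $\mathcal X$, the Cauchy–Schwarz inequality gives

$$|P^tg(x)-\mu g|\le\sqrt{p_t}\,\big(P^t(g^2)(x)+\mu(g^2)\big)^{1/2}.$$

Summing over $t$, and using Jensen's inequality and $\sqrt2Z\le7\tau$, we obtain

$$\sum_{t\ge0}|P^tg(x)-\mu g|\le7\tau\sqrt{\mathcal K(g^2)(x)}. \tag{14}$$

Put $c_t=\frac\eta2\sum_{s\le t}\omega_s\in[0,\frac12]$ and define

$$h=\sum_{t\ge0}(P^t-\mu)(f+c_tw).$$

Applying (5) at the origin shows that $|f(x,z)|$ and $w(x,z)$ are at most $3\|z\|(\|z\|+\sigma)$. The stated bound on $|h|$ then follows from (14).

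Since $Ph=\sum_{t\ge1}(P^t-\mu)(f+c_{t-1}w)$, we have

$$h-Ph=f-\mu f+\eta(\mathcal Kw-\mu w).$$

With $W=\mathcal Kw(x,z)$, this reads

$$f(x,z)+Ph(x,z)-h(x,z)=\mu f(z)+\eta\,\mu w(z)-\eta W .$$

Now apply (14) to $g(\cdot,z')-g(\cdot,z)$ for $g=f$ and $g=w$. By (5) and Minkowski's inequality,

$$|Ph(x,z')-Ph(x,z)|\le32\tau\Delta(\sqrt W+\sigma+\Delta)\le\eta W+\frac{288\tau^2\Delta^2}{\eta}+32\tau\sigma\Delta .$$

Combining the last two displays proves (6). □

## B Proof of Theorem 3.1

We use three lemmas. The first bounds the error summed over time. The second shows that, on average over starting times, the iterates move little in $j$ steps. The third deduces that the error sequence changes little under a shift by $j$, including near the prescribed time $k$.

Throughout, let $\mathcal F_t$ be the history up to and including $X_t$, and put

$$u(x,z)=\phi(x)^\top z,\qquad\mathcal M(z)=\|z\|_\Sigma^2-\mathbb E_\mu[m(X,z)^2],\qquad\nu=\epsilon\tau\sigma^2+\beta^2/\kappa .$$

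Assumption 3.3 says that $\mathcal M(z)\ge\kappa\|z\|_\Sigma^2$.

**Lemma B.1.** *Let $\xi:\mathcal X\to[-\sigma,\sigma]$ satisfy $|z^\top\mathbb E_\mu[\phi\xi]|\le\beta\|z\|_\Sigma$ for all $z$. Let $z_0$ be deterministic and*

$$z_{t+1}=z_t+\epsilon\,\phi(X_t)\big(G_t+\xi(X_t)\big),$$

*where $G_t$ is $\mathcal F_t$-measurable and $|G_t+u(X_t,z_t)|\le m(X_t,z_t)$. Then for all $N\ge0$,*

$$\mathbb E\|z_N\|^2+\epsilon\sum_{t<N}\mathbb E\big[\kappa\|z_t\|_\Sigma^2+G_t^2\big]\lesssim\|z_0\|^2+\epsilon(N+\tau)\nu. \tag{15}$$

*Proof.* Apply Lemma 3.1 with

$$f=m^2-u^2+2u\xi,\qquad w=m^2+u^2,\qquad\eta=\kappa/4.$$

Condition (5) holds because $m$ and $u$ are 1-Lipschitz in $z$ and $m+|u|\le\sqrt{2w}$. Put $V_t=\|z_t\|^2+\epsilon h(X_t,z_t)$. Since $\epsilon\tau\le1/200$,

$$\big|V_t-\|z_t\|^2\big|\le\tfrac12\|z_t\|^2+1024(\epsilon\tau\sigma)^2. \tag{16}$$

Let $\Delta_t=\|z_{t+1}-z_t\|\le\epsilon(|G_t|+\sigma)$. The identity $2uG=(u+G)^2-u^2-G^2$ gives

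$$\|z_{t+1}\|^2\le\|z_t\|^2+\epsilon\big(f(X_t,z_t)-G_t^2\big)+\Delta_t^2 .$$

The stationary terms in (6) satisfy

$$\mu f(z)+\tfrac\kappa4\mu w(z)\le-\mathcal M(z)+2\beta\|z\|_\Sigma+\tfrac\kappa2\|z\|_\Sigma^2\le-\tfrac14\mathcal M(z)+4\beta^2/\kappa .$$

Using $\epsilon\tau\le\kappa/200$, the remaining terms satisfy

$$\frac{\Delta_t^2}{\epsilon}+\frac{1152\tau^2\Delta_t^2}{\kappa}+32\tau\sigma\Delta_t\le(2+12+48)\,\epsilon\tau(G_t^2+\sigma^2).$$

The vector $z_{t+1}$ is $\mathcal F_t$-measurable, so $\mathbb E[h(X_{t+1},z_{t+1})\mid\mathcal F_t]=Ph(X_t,z_{t+1})$. Thus (6) yields

$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t-\tfrac\epsilon4\big(\mathcal M(z_t)+G_t^2\big)+62\,\epsilon\nu. \tag{17}$$

Sum over $t<N$, and use (16) and $(\epsilon\tau\sigma)^2\le\epsilon\tau\nu$. □

We use this lemma in two ways. First, let $\theta'_t$ and $\theta''_t$ follow (4) with the same chain. Their difference satisfies the hypotheses with $\xi=0$ and $\sigma=\beta=0$, so

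$$\sum_{t\ge0}\mathbb E\Big[\kappa\|\theta''_t-\theta'_t\|_\Sigma^2+\big(D(X_t,\theta''_t)-D(X_t,\theta'_t)\big)^2\Big]\lesssim\frac{\|\theta''_0-\theta'_0\|^2}{\epsilon}. \tag{18}$$

Second, the hypotheses hold for $z_t=e_t:=\theta_t-y$, with

$$\xi(x)=D(x,y),\qquad G_t=D(X_t,\theta_t)-D(X_t,y).$$

We keep this notation from now on. If $k\le2\tau$, then (15) gives

$$\mathbb E\|e_k\|_\Sigma^2\lesssim\|e_0\|^2+\epsilon\tau\nu\lesssim\|e_0\|^2/(\epsilon k)+\nu,$$

which proves (7). So fix $k>2\tau$, and set

$$H=\|e_0\|^2+\epsilon k\nu,\qquad\ell=\log(2+k/\tau),\qquad b_t=\big(\mathbb E[\kappa\|e_t\|_\Sigma^2+G_t^2]\big)^{1/2}.$$

By (15) and the definition of $H$,

$$\max_{t\le5k}\mathbb E\|e_t\|^2\lesssim H,\qquad\sum_{t\le5k}b_t^2\lesssim\frac H\epsilon,\qquad(\epsilon\tau\sigma)^2\le\frac{\tau H}{k}. \tag{19}$$

**Lemma B.2.** *For $1\le j\le k$,*

$$\sum_{i<k}\mathbb E\|\theta_{i+j}-\theta_i\|^2\lesssim jH/\sqrt\kappa .$$

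*Proof.* Expanding the square gives

$$\|\theta_{i+j}-\theta_i\|^2=\|e_{i+j}\|^2-\|e_i\|^2-2\epsilon\sum_{s<j}u(X_{i+s},e_i)\big(G_{i+s}+\xi(X_{i+s})\big).$$

When summed over $i<k$, the first two terms telescope and contribute at most $CjH$ in expectation. For the last term, use $-2uG\le\sqrt\kappa\,u^2+G^2/\sqrt\kappa$. By (19), the $G^2$ terms contribute at most $CjH/\sqrt\kappa$. After conditioning on $\mathcal F_i$, it remains to prove for each $s$ that

$$\sum_{i<k}\mathbb Ef_s(X_i,e_i)\lesssim\frac{H}{\epsilon\sqrt\kappa},\qquad\text{where }f_s=P^s\big(\sqrt\kappa\,u^2-2u\xi\big). \tag{20}$$

Apply Lemma 3.1 with $f=f_s$, $w=P^s(u^2)$ and $\eta=\sqrt\kappa$. Condition (5) holds because $P^s|u|\le\sqrt w$. Moreover,

$$\mu f_s(z)+\sqrt\kappa\,\mu w(z)\le2\sqrt\kappa\|z\|_\Sigma^2+2\beta\|z\|_\Sigma\le3\sqrt\kappa\|z\|_\Sigma^2+\nu .$$

At $(z,z')=(e_i,e_{i+1})$, the last two terms of (6) are at most $C\epsilon\tau(G_i^2+\sigma^2)\lesssim G_i^2+\nu$. Summing (6) along the trajectory, the terms containing $h$ telescope in expectation. We obtain

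$$\sum_{i<k}\mathbb Ef_s(X_i,e_i)\lesssim\tau\big(H+\sigma\sqrt H\big)+\kappa^{-1/2}\sum_{i<k}b_i^2+k\nu .$$

By (19) and $\epsilon\tau\le1$, each term is at most $CH/(\epsilon\sqrt\kappa)$. This proves (20). □

**Lemma B.3.** *For $1\le j\le k$,*

$$\sum_{t\ge k}(b_{t+j}-b_t)^2\lesssim\Big(\frac j{\sqrt\kappa}+\tau\ell^2\Big)\frac{H}{\epsilon k}.$$

*Proof.* Since the step size is constant, $Y_t=(X_t,\theta_t)$ is a time-homogeneous Markov chain. Define

$$\Gamma(x,\theta)=\big(\sqrt\kappa\,\Sigma^{1/2}(\theta-y),\ D(x,\theta)-D(x,y)\big).$$

Then $b_t=\|\Gamma(Y_t)\|_{L^2}$ and $\|\Gamma(x,\theta)\|^2\le5\|\theta-y\|^2$.

*The coupling.* Fix an integer $0\le i\le k/2$ and run the algorithm to time $i+j$. With fresh randomness, start two copies $Y'$ and $Y''$ from $Y_i$ and $Y_{i+j}$. Couple their noise chains in blocks of length $\tau$ as follows.

- If the noise states agree at the start of a block, the two chains move together from then on.
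- Otherwise, draw the endpoints of the block from a maximal coupling of the two rows of $P^\tau$. Fill in each path from its conditional law given its endpoints.

The process $(Y'_s)_s$ has the law of $(Y_{i+s})_s$, and $(Y''_s)_s$ has the law of $(Y_{i+j+s})_s$. Let $T$ be the first multiple of $\tau$ at which the noise states agree. Given the two starting points, $\mathbb P(T>s)\le2^{-\lfloor s/\tau\rfloor}$. The reverse triangle inequality in $L^2$ gives

$$\sum_{t\ge k}(b_{t+j}-b_t)^2\le\sum_{s\ge k/2}\mathbb E\|\Gamma(Y''_s)-\Gamma(Y'_s)\|^2. \tag{21}$$

*Before the chains meet.* On every path, $\|e'_{s+1}\|\le(1+2\epsilon)\|e'_s\|+\epsilon\sigma$. Hence $\|e'_s\|\le\exp(2\epsilon s)(\|e'_0\|+\epsilon s\sigma)$. By (19) and $4\epsilon\tau\le0.02$,

$$\mathbb E\big[\|e'_s\|^2\mathbf 1_{\{T>s\}}\big]\lesssim\exp(4\epsilon s)\,2^{-s/\tau}\Big(1+\frac{s^2}{\tau^2}\Big)H\lesssim H\exp\Big(-\frac{s}{2\tau}\Big). \tag{22}$$

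The same bound holds for $e''_s$. The events $\{T>s\}$ therefore contribute to (21) at most

$$C\tau H\exp\Big(-\frac k{4\tau}\Big)\lesssim\frac{\tau^2H}{k}\le\frac{\tau H}{\epsilon k}.$$

*After the chains meet.* Given the construction up to time $T$, both copies are driven by one chain with transition matrix $P$. By (18), the events $\{T\le s\}$ contribute at most $C\epsilon^{-1}\mathbb E\|\theta''_T-\theta'_T\|^2$.

*The distance at the meeting time.* Let $n=\lceil2\tau\ell\rceil\le3k$. We have

$$\|\theta'_T-\theta'_0\|\le\epsilon\sum_{s\ge0}|G'_s|\mathbf 1_{\{T>s\}}+\epsilon\sigma T.$$

Take $L^2$ norms, dropping the indicator for $s<n$ and using (22) for $s\ge n$. This gives

$$\|\theta'_T-\theta'_0\|_{L^2}\lesssim\epsilon\sum_{s<n}b_{i+s}+\epsilon\tau\sqrt H\exp\Big(-\frac n{4\tau}\Big)+\epsilon\tau\sigma\lesssim\epsilon\sum_{s<n}b_{i+s}+\sqrt{\frac{\tau H}{k}} .$$

The same bound holds for $\theta''$, with $i+j$ in place of $i$. Consequently,

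$$\mathbb E\|\theta''_T-\theta'_T\|^2\lesssim\mathbb E\|\theta_{i+j}-\theta_i\|^2+\epsilon^2n\sum_{s<n}\big(b_{i+s}^2+b_{i+j+s}^2\big)+\frac{\tau H}k .$$

The left side of (21) does not depend on $i$, so we may average over $0\le i\le k/2$. By Lemma B.2 and (19), the average of the last bound is at most

$$C\Big(\frac j{\sqrt\kappa}+\epsilon n^2+\tau\Big)\frac Hk.$$

Finally, $\epsilon n^2\lesssim\tau\ell^2$. □

**Proof of Theorem 3.1.** Let $B(j)=\frac1j\sum_{s<j}b_{k+s}$. For $j\le k$, the Cauchy–Schwarz inequality and Lemma B.3 give

$$|B(2j)-B(j)|=\frac1{2j}\Big|\sum_{s<j}(b_{k+s+j}-b_{k+s})\Big|\lesssim\Big(\kappa^{-1/4}+\ell\sqrt{\tau/j}\Big)\sqrt{\frac H{\epsilon k}} .$$

Let $q=\lfloor\log_2(k/\tau)\rfloor\lesssim\ell$. Since $k/2<2^q\tau\le k$, (19) gives $B(2^q\tau)\lesssim\sqrt{H/(\epsilon k)}$. Summing the previous display over $j=\tau,2\tau,\dots,2^{q-1}\tau$, we obtain

$$B(\tau)\lesssim\kappa^{-1/4}\,\ell\,\sqrt{H/(\epsilon k)} .$$

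For $0\le s<\tau$, Minkowski's inequality gives $\|\theta_{k+s}-\theta_k\|_{L^2}\le\epsilon\tau(B(\tau)+\sigma)$. Since $\|\cdot\|_\Sigma\le\|\cdot\|$, it follows that

$$\big(\mathbb E\|e_k\|_\Sigma^2\big)^{1/2}\le\kappa^{-1/2}b_{k+s}+\epsilon\tau\big(B(\tau)+\sigma\big).$$

Average over $s<\tau$ and use $(\epsilon\tau\sigma)^2\le\nu\le H/(\epsilon k)$. The result is

$$\mathbb E\|e_k\|_\Sigma^2\lesssim\kappa^{-3/2}\,\ell^2\,\frac{H}{\epsilon k},$$

which is (7). □

## C Proof of Theorem 3.2

**Lemma C.1.** *Under (a) and (b), recursion (1) satisfies Assumptions 3.1–3.3.*

*Proof.* Let $\mathcal X$ be the set of transitions with positive stationary probability. Given $X_0=(s,a,s')$ and $t\ge1$, the total variation distance from the law of $X_t$ to $\mu$ equals the distance from stationarity of the state chain after $t-1$ steps from $s'$. This gives Assumption 3.1 and the stated comparison of mixing times.

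For $x=(s,a,s')$, take

$$\psi(x,\theta)=\mathcal R(s,a)+\gamma\max_{a'}\phi(s',a')^\top\theta,\qquad m(x,z)=\gamma\max_{a'}|\phi(s',a')^\top z|.$$

Assumption 3.2 holds because the maximum is 1-Lipschitz in the sup norm. Under $\mu$, the states $s$ and $s'$ have the same law, so Assumption 3.3 is (8). □

**Lemma C.2.** *The function $\bar F$ has a zero $\theta^*$, unique modulo $\ker\Sigma$. For all $y,z$,*

$$|z^\top\bar F(y)|\le2\|y-\theta^*\|_\Sigma\|z\|_\Sigma.$$

*Proof.* The identity $2uG=(u+G)^2-u^2-G^2$, with $G=D(x,\theta)-D(x,\theta')$ and $u=u(x,\theta-\theta')$, gives

$$2(\theta-\theta')^\top\big(\bar F(\theta)-\bar F(\theta')\big)\le-\kappa\|\theta-\theta'\|_\Sigma^2 .$$

The map $\bar F$ is Lipschitz and takes values in the range of $\Sigma$. On that subspace, $\theta\mapsto\theta+t\bar F(\theta)$ is therefore a contraction for small $t>0$. Its fixed point is a zero of $\bar F$, and the same inequality gives uniqueness modulo $\ker\Sigma$.

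For the last claim, write $z^\top\bar F(y)=\mathbb E_\mu[u(X,z)(D(X,y)-D(X,\theta^*))]$. The second factor is bounded in absolute value by $m(X,y-\theta^*)+|u(X,y-\theta^*)|$. Now apply the Cauchy–Schwarz inequality and Assumption 3.3. □

**Proof of Theorem 3.2.** Part (i) follows from Theorem 3.1 with $\sigma=\sigma(y)$ and $\beta=2\|y-\theta^*\|_\Sigma$, together with the triangle inequality.

For part (ii), take $y=\theta^*$ and $\beta=0$. Condition (2) says that $\mathcal M(z)\ge\alpha\|z\|^2$, and it forces $\alpha\le1$. By (16) and (17),

$$\mathbb EV_{t+1}\le(1-\alpha\epsilon/6)\,\mathbb EV_t+C\epsilon^2\tau\sigma^2 .$$

Iterating and using (16) again proves (10).

Let $K=\lceil1/(\alpha\epsilon)\rceil\le k$. Apply (9) to the last $K$ steps, conditionally on $(X_{k-K},\theta_{k-K})$, and bound $\mathbb E\|\theta_{k-K}-\theta^*\|^2$ by (10). This gives (11), because

$$\frac1{\epsilon K}\le\alpha,\qquad(1-\alpha\epsilon/6)^{-K}\lesssim1,\qquad\log(2+K/\tau)\lesssim\log\frac1{\alpha\epsilon\tau}.\qquad\square$$

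## D Proofs of the Lower Bounds

Both constructions have a single action, so (8) holds whenever $\gamma^2\le1-\kappa$.

**Proof of Proposition 3.1.** We use Assouad's method [21, Chapter 2]. Put

$$n=k/\tau,\qquad d=\lfloor R\sqrt n/\sigma\rfloor,\qquad\lambda=\tfrac18\sqrt{d/n}.$$

The assumption on $k$ gives $1\le d\le n$, so $\lambda\le1/8$.

For each $v\in\{\pm1\}^d$, define a chain on the states $(i,\zeta,\omega)\in\{1,\dots,d\}\times\{\pm1\}^2$, started in stationarity. The sign $\omega$ is redrawn uniformly and independently at every step. The pair $(i,\zeta)$ is redrawn with probability $2/(\tau-1)$ and is otherwise kept. At a redraw, $i$ is uniform and $\mathbb E[\zeta\mid i]=\lambda v_i$. The probability of no redraw in $\tau-1$ steps is at most $\exp(-2)<1/4$, so the transitions have mixing time at most $\tau$.

Let $\gamma=1/2$, let the reward be $\sigma\omega\zeta/2$, and let the feature vector be $\omega$ times the $i$-th unit vector. The next sign is independent of the current state, so

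$$\Sigma=I/d,\qquad\bar F(\theta)=(\sigma\lambda v/2-\theta)/d,\qquad\theta^*=\sigma\lambda v/2 .$$

Thus $\|\theta^*\|=\sigma d/(16\sqrt n)\le R$ and $\sigma(\theta^*)\le\sigma/2+3\sigma\lambda/4\le\sigma$.

Reveal the redraw times to the estimator. The expected number of draws is $1+2k/(\tau-1)\le4n$. If $v$ and $v'$ differ in one coordinate, the Kullback–Leibler divergence between the laws of the observations is at most

$$4n\cdot\frac\lambda d\log\frac{1+\lambda}{1-\lambda}\le\frac{12n\lambda^2}{d}<\frac12 .$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Under the uniform prior on $v$, the sign of each $\hat\theta_i$ is therefore wrong with probability at least $1/4$. The average risk is at least

$$\frac14\Big(\frac{\sigma\lambda}2\Big)^2=\frac{\sigma^2d}{1024\,n}\ge\frac{\sigma R}{2048\sqrt n}.\qquad\square$$

**Proof of Proposition 3.2.** We construct many slow oscillations that align, at one prescribed time, along a direction of large feature variance.

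*Step 1: a linear system.* Let $N=\lfloor\kappa^{-1/2}/22\rfloor\ge1$ and $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. In $\mathbb R^{2N}$, put

$$\Omega=\operatorname{diag}(J,2J,\dots,NJ),\qquad v=N^{-1/2}(1,0,\dots,1,0)^\top,$$

and set $\Lambda=N/\pi$ and $\Sigma_0=I+\Lambda vv^\top$. In this proof $\pi$ is the numerical constant. The function

$$g(t)=v^\top e^{t\Omega}v=\frac1N\sum_{r=1}^N\cos(rt)$$

satisfies $\Lambda\int_0^\pi g^2=1/2$.

Let $\theta_0=e^{-\pi\Omega}v$, which is a unit vector. Let $z$ solve $\dot z=(\Omega-\Lambda vv^\top)z$ with $z(0)=\theta_0$, and put $p=v^\top z$. Since $\frac d{dt}\|z\|^2=-2\Lambda p^2$, we have $\Lambda\int_0^\pi p^2\le1/2$. Variation of constants and the Cauchy–Schwarz inequality give

$$p(\pi)=1-\Lambda\int_0^\pi g(\pi-s)p(s)\,ds\ge\tfrac12 .$$

Consequently,

$$v^\top e^{\pi(\Omega-\Sigma_0)}\theta_0\ge e^{-\pi}/2. \tag{23}$$

*Step 2: an MDP with this mean field.* Take zero rewards, and put

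$$\gamma=1-\kappa,\qquad M=\lceil\kappa^{-1/2}\rceil,\qquad\omega=2\pi/M,\qquad\eta=1-\gamma\,\frac{1+\cos\omega}{2}.$$

Then $\kappa\le\eta\le11\kappa$, and

$$\tfrac\gamma2\sin\omega\ge1/M\ge\sqrt\kappa/2\ge\eta N.$$

The state consists of $N$ independent walks on $\mathbb Z_M$, started uniformly. Walk $r$ stays in place with probability $1/2$ and moves by $\pm1$ with probabilities $(1\pm q_r)/4$, where $|q_r|\le1$. Let $\chi(s)\in\mathbb R^{2N}$ have blocks $\sqrt2(\cos\omega s_r,\sin\omega s_r)$. Then $\mathbb E_\mu[\chi\chi^\top]=I$, and

$$\gamma\,\mathbb E_\mu[\chi(s)\chi(s')^\top]-I=-\eta I+\tfrac\gamma2\sin\omega\cdot\operatorname{diag}(q_1J,\dots,q_NJ).$$

The matrix $\eta\,\Sigma_0^{-1/2}\Omega\Sigma_0^{-1/2}$ is skew-symmetric and has norm at most $\eta N$. By the real normal form of such matrices, we can choose the $q_r$ and an orthogonal matrix $O$ so that

$$\tfrac\gamma2\sin\omega\cdot O\operatorname{diag}(q_1J,\dots,q_NJ)\,O^\top=\eta\,\Sigma_0^{-1/2}\Omega\Sigma_0^{-1/2}.$$

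Set $\phi=\sqrt\rho\,\Sigma_0^{1/2}O\chi$ with $\rho=1/(4N^2)$. Then $\|\phi\|\le1$ and $\Sigma=\rho\Sigma_0$. Recursion (1) becomes $\theta_{t+1}=(I+\epsilon A(X_t))\theta_t$, where

$$A(x)=\phi(s)(\gamma\phi(s')-\phi(s))^\top,\qquad\|A(x)\|\le2,\qquad\bar A:=\mathbb E_\mu A=\rho\eta(\Omega-\Sigma_0).$$

To bound the mixing time, couple two copies of each walk by letting a fair coin decide which copy moves, until they meet. Their difference is a simple symmetric walk on $\mathbb Z_M$, so the expected meeting time is at most $M^2/4$. Markov's inequality and a union bound give $\tau\le NM^2+1\lesssim\kappa^{-3/2}$.

*Step 3: the iterates follow the mean field.* Given $k\ge C\kappa^{-6}$, take $\epsilon=\pi/(\rho\eta k)$. Then $\epsilon k\lesssim\kappa^{-2}$, so (c) holds if $C$ is large enough. By (15) with $\nu=0$, we have $\sup_t\mathbb E\|\theta_t\|\lesssim1$.

Write $\theta_t=\theta_0+\epsilon\sum_{s<t}A(X_s)\theta_s$, and condition the $s$-th term on $\mathcal F_s$. Stationarity and (13) give

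$$\big\|\mathbb E[(A(X_t)-\bar A)\theta_t]\big\|\lesssim\epsilon\tau.$$

Hence $\|\mathbb E\theta_{t+1}-e^{\epsilon\bar A}\mathbb E\theta_t\|\lesssim\epsilon^2\tau$. The symmetric part of $\bar A$ is negative definite, so $\|e^{\epsilon\bar A}\|\le1$. It follows that

$$\big\|\mathbb E\theta_k-e^{\pi(\Omega-\Sigma_0)}\theta_0\big\|\lesssim\epsilon^2\tau k\lesssim\kappa^{-11/2}/k .$$

For $C$ large enough, (23) then yields $v^\top\mathbb E\theta_k\ge e^{-\pi}/4$. By Jensen's inequality,

$$\mathbb E\|\theta_k\|_\Sigma^2\ge\rho\Lambda\,(v^\top\mathbb E\theta_k)^2\ge\frac{e^{-2\pi}}{16}\cdot\frac{N}{\eta\,\epsilon k}\ge\frac{c}{\kappa^{3/2}\,\epsilon k}.$$

Since $\theta^*=0$ and $\|\theta_0\|=1$, this is the claim. □
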